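# A Reciprocity Law for the Youden Index and the Optimal Cutoff Point under Density Ratio Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density ratio model reduces the variance of the estimated Youden index, and it makes the optimal cutoff point estimable at the parametric rate. We ask how these two benefits are related. After a natural normalization, the variance saved on the index multiplied by the variance of the fitted log odds at the cutoff point never exceeds $1/4$. This holds for every baseline distribution and detection limit, and for a class of basis functions that includes the standard ones. The constant is sharp, and for bases of dimension at least two the inequality describes the closure of the set of attainable pairs. For polynomial bases of increasing degree, the product converges to the universal constant $1/\pi^2$. When the degree grows with the sample size, we obtain a corresponding limit law for the estimators themselves, without assuming that any finite-dimensional model is correct.

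## 1. INTRODUCTION

Let $F_0$ and $F_1$ be the cumulative distribution functions (CDFs) of a biomarker in healthy and diseased individuals, and let $H=F_0-F_1$. The Youden index (Youden, 1950) and the optimal cutoff point $c_0$ are given by
$$
J_0=\max_x H(x)=H(c_0).
$$
Substituting the empirical CDFs gives a function $H_E$ and the estimator $\hat J_E=\max H_E$. This estimator is $\sqrt n$-consistent, but the associated cutoff point converges only at the cube-root rate (Hsieh and Turnbull, 1996).

The density ratio model (DRM) of Anderson (1979) and Qin and Zhang (1997) assumes that
$$
dF_1(x)=e^{\ell(x)}dF_0(x),\qquad \ell(x)=\alpha+\boldsymbol\beta^T\mathbf q(x),\tag{1}
$$
where $\mathbf q$ is a known basis of dimension $p$. Yuan, Li and Wu (2021) studied the maximum empirical likelihood estimators (MELEs) $\hat J$ and $\hat c$ under (1), allowing a lower limit of detection (LLOD). They found two benefits. The asymptotic variance $\sigma_J^2$ of $\hat J$ is at most the variance $\sigma_N^2$ of $\hat J_E$, and $\sqrt n(\hat c-c_0)$ is asymptotically normal with a finite variance $\sigma_c^2$.

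Later work treats joint inference for the sensitivity and specificity at $c_0$ (Liu et al., 2026) and a Box–Cox basis with an imperfect reference standard (Chang et al., 2026). Zhang and Chen (2023) showed that DRM estimators of a CDF can attain parametric efficiency when the other sample is much larger. These results concern bases of fixed dimension. To our knowledge, no relation between $\sigma_N^2-\sigma_J^2$ and $\sigma_c^2$ has been given.

Such a relation matters when choosing $\mathbf q$. A larger basis protects against misspecification, but it erodes both benefits. Can a basis lose its precision for the cutoff point and still deliver a substantial gain for the index? At what rate are the two lost?

We answer these questions in terms of the dimensionless product
$$
\mathcal R=\frac{(\sigma_N^2-\sigma_J^2)(\tau+s^2\sigma_c^2)}{\tau^2},\qquad s=\ell'(c_0),\quad \tau=\frac{n^2}{n_0n_1},\tag{2}
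$$
where $n_0,n_1$ are the sample sizes and $n=n_0+n_1$. We make three contributions.

1. For every basis whose derivatives form a Chebyshev system, $\mathcal R\le1/4$, and the constant is sharp.
2. For polynomial bases, $\mathcal R\to1/\pi^2$ as $p\to\infty$, under only a local condition and a moment condition.
3. If $p\to\infty$ with $p^3/n\to0$, then $(n_0n_1/n)\,s\,(\hat c-c_0)(\hat J_E-\hat J)$ converges, under regularity conditions, to $1/\pi$ times the product of two independent standard normal variables.

The proofs use ideas from approximation theory. The Chebyshev–Markov–Stieltjes construction controls the one-sided $L^1$ approximation of a step function by the Christoffel function (Szegő, 1975; Karlin and Studden, 1966). We need an $L^2$ counterpart, and we borrow the zero-counting argument of that construction. Interpolation of a step at the zeros of an entire function, with pointwise control of the error, appears in Holt and Vaaler (1996). The closest $L^2$ bound we know is Theorem 6 of van den Eshof et al. (2002), which bounds the error of an odd polynomial approximation to the matrix sign function by a conjugate gradient residual. Those authors also proposed interpolating at harmonic Ritz values, which are our nodes in the polynomial case. Our bound uses the smallest possible residual and is not restricted to polynomials. The constant $1/\pi^2$ comes from combining it with the universality theorem of Eichinger, Lukić and Simanek (2021).

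Section 2 states the results, Section 3 illustrates them numerically, and Section 4 contains concluding remarks. The regularity conditions and proofs are in the Appendix.

## 2. MAIN RESULTS

### 2.1 The Estimators and Their Variances under the DRM

Let $I=(r,R)$ be the interval of measurable biomarker values, where $-\infty\le r<R\le\infty$. Any mass at or below $r$ is censored. Write the pooled sample as $(x_i,y_i)$, where $y_i=0$ for the $n_0$ healthy individuals and $y_i=1$ for the $n_1$ diseased ones. Put $\rho=n_1/n_0$ and $\lambda=n_1/n$, so that $\tau=(1+\rho)^2/\rho$.

Let $\mathcal H$ be the span of $1$ and the components of $\mathbf q$, and let $m_h=\rho e^h/(1+\rho e^h)$. The MELE $\hat\ell$ maximizes
$$
\sum_{x_i\in I}\left[y_ih(x_i)-\log\{1+\rho e^{h(x_i)}\}\right]
$$
over $h\in\mathcal H$. The MELE of $H$ is
$$
\hat H(x)=\frac{\tau}{n}\sum_{x_i>x}\{m_{\hat\ell}(x_i)-\lambda\},\qquad x\in I.
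$$
The estimator $\hat c$ maximizes $\hat H$ among the zeros of $\hat\ell$ in the range of the measured values, and $\hat J=\hat H(\hat c)$. The convention used when there is no such zero plays no role below. In $\hat J_E$, the maximum is taken over $x\ge r$.

Define a measure on $I$ by
$$
d\mu=\frac{(1+\rho)e^{\ell}}{1+\rho e^{\ell}}\,dF_0 .
$$
Its density is a weighted harmonic mean of the two biomarker densities, so $\mu(I)\le1$. Let $\|\cdot\|$ be the norm of $L^2(\mu)$, let $u(x)=1(x>c_0)$, and set
$$
K=\max_{h\in\mathcal H,\ \|h\|=1}h(c_0)^2,\qquad D=\min_{h\in\mathcal H}\|u-h\|^2 .
$$
The variances in Theorem 1 of Yuan, Li and Wu (2021) can be written as
$$
s^2\sigma_c^2=\tau(K-1),\qquad \sigma_N^2-\sigma_J^2=\tau D,\tag{3}
$$
where $\sigma_N^2=\sum_{k=0}^1(n/n_k)F_k(c_0)\{1-F_k(c_0)\}$.

To see this, note that their matrix $\mathbf A$ is the Gram matrix of $(1,\mathbf q^T)^T$ under $\mu/(1+\rho)$. Their covariance matrix $\mathbf S^{-1}\mathbf V\mathbf S^{-1}$ equals $\tau[\{(1+\rho)\mathbf A\}^{-1}-\mathbf e_1\mathbf e_1^T]$, where $\mathbf e_1$ is the first coordinate vector. The expression in braces in the last term of their $\sigma_J^2$ is the residual sum of squares of $1-u$ on $\mathcal H$ under $\mu/(1+\rho)$, which is $D/(1+\rho)$.

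We take (3) as the definition of $\sigma_c^2$ and $\sigma_J^2$ whenever $\mathbf q$ is square integrable. The cited theorem identifies them as asymptotic variances if, in addition, the densities are continuously differentiable near $c_0$ and $\mathbf q$ has a moment generating function near zero under $F_1$ on $I$. By (3),
$$
\mathcal R=KD.
$$
The factor $\tau+s^2\sigma_c^2=\tau K$ in (2) is the usual inverse-information variance of the fitted log odds at $c_0$ in logistic regression.

### 2.2 A Sharp Inequality for a Fixed Basis

The essential assumption is Condition C3: for every $\mathbf b\ne\mathbf0$, the derivative of $\mathbf b^T\mathbf q$ has at most $p-1$ zeros in $I$. It holds for the logistic basis $x$, the normal basis $(x,x^2)$, the gamma basis $(x,\log x)$ and the lognormal basis $(\log x,\log^2x)$. It also holds for $(T,\ldots,T^p)$ whenever $T$ has a positive continuous derivative.

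**Theorem 1.** *Suppose that (1) and Conditions C1–C3 in the Appendix hold.*

*(a) We have*
$$
(\sigma_N^2-\sigma_J^2)(\tau+s^2\sigma_c^2)\le\frac{\tau^2}{4}.
$$

*(b) Fix $I,\rho,\mathbf q,\ell$ and $c_0$, and let $F_0$ vary subject to the conditions. The supremum of the left side is $\tau^2/4$. If $p\ge2$, the closure of the set of pairs $(\sigma_c^2,\sigma_N^2-\sigma_J^2)$ is the whole region*
$$
\{(x,y)\in[0,\infty)^2:\ y(\tau+s^2x)\le\tau^2/4\}.
$$

Thus a basis of this type that estimates the cutoff point poorly, on the scale of the log density ratio, cannot appreciably improve on the empirical Youden index.

Some condition on the basis is necessary. Take $\mathbf q=(x,x^3)^T$ on the real line and $\ell=x-1/2$. Let $F_0$ consist of symmetric bumps of width $\delta$ at $-1,0,1$, with masses tending to positive limits, and a bump of mass $\delta^3$ at $1/2$. As $\delta\to0$, the function $x^3-x$ shows that $K\to\infty$. Meanwhile $D$ tends to the positive weighted squared distance of $(0,0,1)$ from the linear functions on $\{-1,0,1\}$. Hence $\mathcal R$ is unbounded for this basis.

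### 2.3 A Universal Limit for Polynomial Bases

Now let $\mathbf q=(x,\ldots,x^p)^T$, and indicate the degree by a subscript. Powers of a known transformation such as $\log x$ are covered by transforming the biomarker first, which leaves $K$ and $D$ unchanged.

**Theorem 2.** *Under Conditions C1, C2 and C4, $K_pD_p\to1/\pi^2$ as $p\to\infty$. In particular, if $\ell$ is a polynomial, then*
$$
(\sigma_N^2-\sigma_{J,p}^2)(\tau+s^2\sigma_{c,p}^2)\to\frac{\tau^2}{\pi^2}.
$$

The two factors separately have no universal rate. For example, $K_p$ is of order $p$ when $\mu$ is uniform and of order $p^{1/2}$ when $\mu$ is normal. The effects of the tails, the LLOD and the value of $J_0$ all cancel in the limiting product.

### 2.4 Asymptotic Properties with a Growing Basis

Theorem 2 concerns variances computed for fixed $p$. We next let $p=p_n$ grow with the sample size and drop assumption (1).

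**Theorem 3.** *Suppose that Conditions C1, C2 and C5 hold, with $p\to\infty$ and $p^3/n\to0$. Let $f_0$ be the density of $F_0$ and put $\Lambda=f_0(c_0)\{(c_0-r)(R-c_0)\}^{1/2}$. Let $Z_1,Z_2$ be independent standard normal variables. Then, in distribution,*

*(a)*
$$
\left(\sqrt{\frac np}\,s(\hat c-c_0),\ \sqrt{np}\,(\hat J_E-\hat J)\right)\to\left(\sqrt{\frac{\tau}{\pi\Lambda}}\,Z_1,\ \sqrt{\frac{\tau\Lambda}{\pi}}\,Z_2\right);
$$

*(b)*
$$
\frac{n_0n_1}{n}\,s\,(\hat c-c_0)(\hat J_E-\hat J)\to\frac{Z_1Z_2}{\pi}.
$$

We add three comments. First, C5 requires a bounded range and a negligible approximation error. By Jackson's theorem, the latter holds if $\ell$ has Hölder smoothness $\nu>3/2$ on $[r,R]$ and $p\asymp n^a$ with $1/(2\nu)<a<1/3$.

Second, the condition $p^3/n\to0$ is familiar from power series regression (Newey, 1997). Here it is exactly the condition under which the rate $(p/n)^{1/2}$ improves on the cube-root rate.

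Third, the LLOD enters the limit only through its distance from $c_0$, however many observations it censors. Halving $c_0-r$ multiplies the limiting variance of $\hat c$ by $\sqrt2$ and divides that of $\hat J_E-\hat J$ by $\sqrt2$.

## 3. NUMERICAL ILLUSTRATIONS

### 3.1 A normal example

Let $F_0=N(-\delta,1)$ and $F_1=N(\delta,1)$, with no LLOD, and let $\delta\to0$. Then $c_0=0$ and $\mu$ tends to the standard normal distribution. With $b_j=4^{-j}\binom{2j}{j}$, the Hermite expansion gives
$$
K_p=\sum_{2j\le p}b_j,\qquad D_p=\frac14-\frac1{2\pi}\sum_{2j+1\le p}\frac{b_j}{2j+1}.
$$
For $p=1,\ldots,6$, the values of $\pi^2\mathcal R$ are $0.90$, $1.34$, $0.95$, $1.19$, $0.97$ and $1.13$.

### 3.2 Comparison with published simulations

Setting $\mathcal R=1/\pi^2$ in (2) predicts the mean squared error (MSE) of $\hat J$ from that of $\hat c$. We apply this to the gamma simulations of Yuan, Li and Wu (2021) with no LLOD and their largest sample sizes, $n_0=n_1=200$. We replace $\sigma_c^2$ by $n\,\mathrm{MSE}(\hat c)$ and compute $s$ and $\sigma_N^2$ from their reported parameter values.

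**Table 1.** Predicted and reported MSEs of $\hat J$. Variances and MSEs are multiplied by 100.

| $J_0$ | $s$ | $\sigma_N^2/n$ | Reported MSE of $\hat c$ | Predicted MSE of $\hat J$ | Reported MSE of $\hat J$ |
|---|---|---|---|---|---|
| 0.2 | 0.16 | 0.232 | 2.78 | 0.137 | 0.14 |
| 0.4 | 0.27 | 0.204 | 4.27 | 0.126 | 0.13 |
| 0.6 | 0.36 | 0.156 | 7.38 | 0.105 | 0.11 |
| 0.8 | 0.43 | 0.088 | 17.53 | 0.065 | 0.06 |

The agreement is close, although these simulations use $p=1$. For $n_0=n_1=100$, the predictions fall 7–12% below the reported values. This accuracy at low degree is a feature of the examples and is not guaranteed by Theorem 2.

## 4. Concluding Remarks

The gain for the Youden index is an integrated approximation error, whereas the variance of the cutoff point is a pointwise leverage. We have shown that their product is at most $1/4$ for Chebyshev bases and tends to $1/\pi^2$ for polynomial bases. For a rich polynomial basis, doubling the variance of the cutoff point therefore roughly halves the gain for the index.

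In Theorem 3, our bound on the upward bias of $\hat J_E$ is smaller than the leading term only by a factor $(p^3/n)^{1/6}$, so convergence may be slow. At $p\asymp n^{1/3}$ the two terms have the same order. We expect a non-normal limit there, but have not proved this. The limiting behaviour of $\mathcal R$ for other families of bases is also open.

## Appendix: Regularity Conditions and Proofs

### A.1 Regularity conditions

**C1.** The two random samples are independent and $\rho$ is constant. On $I$, the distributions have densities $f_0$ and $f_1=e^\ell f_0$, and they have no mass on $[R,\infty)$. Moreover, $c_0\in I$ and $\sup_{|x-c_0|\ge\epsilon}H(x)<J_0$ for every $\epsilon>0$.

**C2.** The density $f_0$ is positive and continuous at $c_0$. The function $\ell$ is differentiable at $c_0$, with $\ell(c_0)=0$ and $s=\ell'(c_0)>0$.

**C3.** The basis $\mathbf q$ is continuously differentiable on $I$ and square integrable under $\mu$. For every $\mathbf b\ne\mathbf0$, the derivative of $\mathbf b^T\mathbf q$ has at most $p-1$ zeros in $I$.

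**C4.** The measure $\mu$ has moments of all orders and is determined by them.

**C5.** The interval $I$ is bounded, and $f_0,f_1$ are bounded away from zero and infinity on $I$. There are polynomials $\ell_n$ of degree at most $p_n$ with $\sup_I|\ell_n-\ell|=o(n^{-1/2})$.

Since $\mu$ is bounded by a multiple of each $F_k$, Condition C4 holds if $\int_Ie^{\epsilon|x|}dF_k<\infty$ for some $k$ and $\epsilon>0$. In particular, C5 implies C4.

### A.2 Some preparations

Let $\Psi$ be a vector whose components form an orthonormal basis of $\mathcal H$ in $L^2(\mu)$. Put $\mathcal K(x,x')=\Psi(x)^T\Psi(x')$, so that $K=\mathcal K(c_0,c_0)$. The function $k=\mathcal K(\cdot,c_0)/K$ satisfies
$$
k(c_0)=1,\qquad\|k\|^2=1/K,\qquad\int hk\,d\mu=h(c_0)/K\quad(h\in\mathcal H).\tag{4}
$$
All three theorems use the following pointwise bound.

**Lemma 1.** *Under Conditions C1–C3, there is $g\in\mathcal H$ such that $|u-g|\le|k|/2$ on $I$.*

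*Proof.* By C3 and Rolle's theorem, a nonzero $h\in\mathcal H$ has at most $p$ zeros. Hence interpolation at any $p+1$ points has a unique solution in $\mathcal H$. If $h$ has exactly $p$ zeros, then the $p-1$ zeros of $h'$ lie strictly between them, so $h$ changes sign at each zero.

We also need the following fact:

> $(\ast)$ If $h\in\mathcal H$ agrees with $u$ at $p+1$ points of $I\setminus\{c_0\}$, then $0\le h(c_0)\le1$.

If all the points lie on one side of $c_0$, then $h$ is identically $0$ or $1$. Otherwise $h$ is not constant, and $h'$ has a zero in each of the $p-1$ gaps between consecutive points that do not contain $c_0$. By C3 it has no zero in the remaining gap, so $h$ increases from $0$ to $1$ there. This proves $(\ast)$.

*Step 1. If $v\in\mathcal H$ has $p$ zeros and $v(c_0)=1$, there is $g\in\mathcal H$ with $|u-g|\le|v|/2$.*

Let $g$ agree with $u$ at the zeros of $v$, with $g(c_0)=1/2$. The bound holds at these $p+1$ points. At any other $x$, put $t=\{u(x)-g(x)\}/v(x)$. Then $g+tv$ agrees with $u$ at $x$ and at the zeros of $v$. By $(\ast)$, $0\le1/2+t\le1$, so $|t|\le1/2$.

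*Step 2. The function $k$ has at least $p-1$ sign changes.*

Suppose it has $j\le p-2$. Choose $h_\epsilon\in\mathcal H$ of unit norm that vanishes at these $j$ points, at $c_0$, at $c_0+\epsilon$, and at $p-2-j$ further points that tend to $R$ as $\epsilon\downarrow0$. These $p$ zeros are exactly its sign changes. We can therefore choose its sign so that $h_\epsilon k\ge0$ outside $[c_0,c_0+\epsilon]$ and to the left of any further points.

A subsequential limit $h\in\mathcal H$ has $\|h\|=1$, $h(c_0)=0$ and $hk\ge0$ on $I$. By (4), $\int hk\,d\mu=0$. This is impossible, because $hk$ has finitely many zeros and $\mu$ is nonzero and has no atoms.

*Step 3. Conclusion.*

If $k$ has $p$ zeros, apply Step 1. Otherwise its zero set $Z$ consists of $p-1$ sign changes. Take $z_1<z_2$ in $I$ with $Z\cup\{c_0\}\subset(z_1,z_2)$. Let $v_i\in\mathcal H$ vanish on $Z\cup\{z_i\}$ and equal $1$ at $c_0$, and let $g_i$ be given by Step 1.

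The elements of $\mathcal H$ that vanish on $Z$ and equal $1$ at $c_0$ form a line, and $v_1\ne v_2$. Thus $k=av_1+(1-a)v_2$ for some $a$. The functions $v_1$ and $k$ have the same sign to the right of $z_1$, so $a=k(z_2)/v_1(z_2)>0$. Similarly, $1-a>0$. On $[z_1,z_2]$ all three functions have the same sign, and so
$$
|u-ag_1-(1-a)g_2|\le\tfrac12\{a|v_1|+(1-a)|v_2|\}=\tfrac12|k|.
$$
Let $z_1\to r$ and $z_2\to R$. The functions $ag_1+(1-a)g_2$ remain bounded on a fixed interval, so a subsequence converges in the finite-dimensional space $\mathcal H$. Its limit is the required $g$. ∎

### A.3 Proof of Theorem 1

By Lemma 1 and (4),
$$
D\le\|u-g\|^2\le\|k\|^2/4=1/(4K).
$$
Together with (3), this proves Part (a).

For Part (b), fix $\kappa>1$ and $b\in(0,1)$. Take a neighbourhood of $c_0$ on which $\ell$ is strictly increasing. In it choose $\max(p,2)$ distinct points $z_j\ne c_0$, with at least one on each side of $c_0$. There are positive weights $w_j$ such that
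$$
\sum_jw_j=1-1/\kappa,\qquad\sum_jw_j\{e^{\ell(z_j)}-1\}=0.
$$
Let $\varphi$ be a smooth, compactly supported density with $\varphi(0)>0$ and $\int_0^\infty\varphi=b$. Let $f_0$ be the mixture of the densities $\delta^{-1}\varphi\{(x-z)/\delta\}$, with weight $1/\kappa$ at $z=c_0$ and weight $w_j$ at $z=z_j$. Transferring a mass $O(\delta)$ between two of the $z_j$ on opposite sides of $c_0$ makes $\int e^\ell f_0=1$. For small $\delta$, Conditions C1–C3 hold, since $H'=f_0(1-e^\ell)$ has the sign of $c_0-x$ wherever $f_0>0$.

As $\delta\to0$, the measure $\mu$ tends to a discrete measure with mass $1/\kappa$ at $c_0$ and positive masses $\mu_j$ at the $z_j$. Its Gram matrix is nonsingular by C3. Hence $K$ tends to its value for that measure, and
$$
D\to\min_{h\in\mathcal H}\left[\frac{b\{1-h(c_0)\}^2+(1-b)h(c_0)^2}{\kappa}+\sum_j\mu_j\{u(z_j)-h(z_j)\}^2\right]\ge\frac{b(1-b)}{\kappa}.
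$$
Since $K\ge1/\mu(I)\ge1$, taking $b=1/2$ and $\kappa\downarrow1$ shows that $\sup KD=1/4$.

If $p\ge2$, there are exactly $p+1$ atoms, and the values of $h$ at them are arbitrary. Then $(K,D)\to(\kappa,b(1-b)/\kappa)$. These limits are dense in $\{K\ge1,\ 0\le KD\le1/4\}$, and (3) completes the proof. ∎

### A.4 Proof of Theorem 2

Let $w$ be the density of $\mu$, extended by zero outside $I$. It is continuous at $c_0$, and $w(c_0)=f_0(c_0)>0$. For a measure determined by its moments, $1/K_p\to\mu(\{c_0\})$ (Akhiezer, 1965, Chapter 2). Thus $N_p=w(c_0)K_p\to\infty$. Put
$$
x_t=c_0+t/N_p,\qquad L_p(t,v)=\mathcal K_p(x_t,x_v)/K_p,\qquad S(t)=\frac{\sin\pi t}{\pi t}.
$$
We use Theorem 1.2 of Eichinger, Lukić and Simanek (2021), together with Remark (b) following it. If $\mu$ has infinite support and is determined by its moments, and $c_0$ is a Lebesgue point with $0<w(c_0)<\infty$, then
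$$
L_p(t,v)\to S(t-v)\quad\text{uniformly on compact subsets of }\mathbb C^2.\tag{5}
$$
Their theorem is stated for probability measures, but (5) is unchanged when $\mu$ is multiplied by a constant.

Write $\tilde\phi(t)=\phi(x_t)$ and $a_p(t)=\{w(x_t)/w(c_0)\}^{1/2}$. Then $a_p\to1$ uniformly on compact sets and $\tilde u(t)=1(t>0)$. With $\|\cdot\|_2$ denoting the norm of $L^2(\mathbb R)$,
$$
\|a_p\tilde\phi\|_2^2=K_p\|\phi\|^2.\tag{6}
$$

*Step 1. Convergence of the projections.*

Let $P_p$ be the orthogonal projection of $L^2(\mathbb R)$ onto $\{a_p\tilde h:h\in\mathcal H_p\}$. Its kernel is $a_p(t)a_p(v)L_p(t,v)$. Let $P$ be the projection with kernel $S(t-v)$, which restricts the Fourier transform to $[-\pi,\pi]$.

By (5), $\langle P_p\phi,\psi\rangle\to\langle P\phi,\psi\rangle$ for compactly supported $\phi,\psi\in L^2(\mathbb R)$, and hence for all $\phi,\psi\in L^2(\mathbb R)$. Since $\|P_p\phi\|_2^2=\langle P_p\phi,\phi\rangle\to\|P\phi\|_2^2$, it follows that $P_p\phi\to P\phi$ in norm. Also, for each real $v$,
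$$
a_pL_p(\cdot,v)\to S(\cdot-v)\quad\text{in }L^2(\mathbb R),\tag{7}
$$
because the functions converge pointwise and their squared norms $L_p(v,v)$ tend to $1=\|S\|_2^2$.

*Step 2. Convergence of the approximants.*

Let $g_p$ be given by Lemma 1. By (5), $\tilde k_p=L_p(\cdot,0)$ has a real zero $z_p\to1$, and its derivative is uniformly bounded on $[1/2,3/2]$. Lemma 1 gives $\tilde g_p(z_p)=1$, so
$$
\gamma_p(t)=\frac{\tilde g_p(t)-1}{t-z_p}
$$
is a polynomial of degree less than $p$. For large $p$, the lemma also gives $|\gamma_p|\le C$ on $[1/2,3/2]$, and
$$
|\gamma_p(t)|\le C\,\frac{1+|\tilde k_p(t)|}{1+|t|}
$$
at all other $t$ with $x_t\in I$.

For a small fixed $\delta$, the functions $a_p$ are uniformly bounded on $|t|\le\delta N_p$, while (6) gives
$$
\int_{|t|>\delta N_p}\frac{a_p(t)^2}{t^2}\,dt\le\frac{K_p}{\delta^2N_p^2}\to0.
$$
Since $\|a_p\tilde k_p\|_2=1$, the sequence $a_p\gamma_p$ is bounded in $L^2(\mathbb R)$.

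Every subsequence therefore has a further subsequence along which $a_p\gamma_p$ converges weakly to some $\gamma$. Along it, the reproducing property and (7) give, for each real $v$,
$$
\gamma_p(v)=\langle a_p\gamma_p,a_pL_p(\cdot,v)\rangle\to\langle\gamma,S(\cdot-v)\rangle=(P\gamma)(v).
$$
Thus $\tilde g_p$ converges pointwise to $g_\infty(t)=1+(t-1)(P\gamma)(t)$. The distributional Fourier transform of $g_\infty$ is supported in $[-\pi,\pi]$.

*Step 3. The constant.*

The functions $\phi_p=a_p(\tilde u-\tilde g_p)$ converge pointwise to $\phi=\tilde u-g_\infty$. They are dominated by $a_p|\tilde k_p|/2$, which converges in $L^2(\mathbb R)$ by (7). The generalized dominated convergence theorem gives $\phi_p\to\phi$ in $L^2(\mathbb R)$. By (6) and Step 1,
$$
K_pD_p=\|\phi_p-P_p\phi_p\|_2^2\to\|\phi-P\phi\|_2^2 .
$$
On $|\omega|>\pi$, the Fourier transform of $\phi$ agrees with that of the step function, namely $1/(i\omega)$. By Plancherel's theorem,
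$$
\|\phi-P\phi\|_2^2=\frac1{2\pi}\int_{|\omega|>\pi}\frac{d\omega}{\omega^2}=\frac1{\pi^2}.
$$
The limit does not depend on the subsequence, which proves the theorem. ∎

### A.5 Proof of Theorem 3

Constants $C$ do not depend on $n$ or $p$. Put $\epsilon_n=(p/n)^{1/2}$, and fix a compact interval $U\subset I$ with $c_0$ in its interior. By C5, the measures $\mu,F_0,F_1$ are comparable to Lebesgue measure on $I$. The standard bounds for Legendre polynomials and Bernstein's inequality (Szegő, 1975) give, for $h\in\mathcal H$,
$$
\sup_I|h|\le Cp\|h\|,\qquad\sup_U|h|\le Cp^{1/2}\|h\|,\qquad\sup_U|h'|\le Cp^{3/2}\|h\|.\tag{8}
$$
In particular, $|\Psi|\le Cp$. Since $\int|\Psi|^2d\mu=p+1$, we have $\int|\Psi|^4d\mu\le Cp^3$.

For a weight $w$ on $(r,R)$ that is bounded away from zero and infinity and continuous at $c_0$, the theorem of Máté, Nevai and Totik (1991) gives $p/K_p\to\pi w(c_0)\{(c_0-r)(R-c_0)\}^{1/2}$. Together with Theorem 2, this yields
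$$
K\sim\frac{p}{\pi\Lambda},\qquad D\sim\frac{\Lambda}{\pi p}.\tag{9}
$$

Write $\mathbb P_n\phi=n^{-1}\sum_{x_i\in I}\phi(x_i,y_i)$, so that censored observations contribute zero. With $m=m_\ell$, define
$$
W(\phi)=\tau\mathbb P_n\{(y-m)\phi\},\qquad\mu_n(\phi)=\tau\mathbb P_n\{m(1-m)\phi\}.
$$
Writing $\mu(\phi)=\int\phi\,d\mu$, direct calculation gives $E\mu_n(\phi)=\mu(\phi)$, $EW(\phi)=0$ and
$$
n\,\mathrm{Cov}\{W(\phi),W(\psi)\}=\tau\{\mu(\phi\psi)-\mu(\phi)\mu(\psi)\}.\tag{10}
$$
The logistic function has a bounded second derivative, and $m(1-m)$ is bounded away from zero. Hence, for any functions $\Delta$ and $\phi$,
$$
\left|\tau\mathbb P_n\{(y-m_{\ell+\Delta})\phi\}-W(\phi)+\mu_n(\Delta\phi)\right|\le C(\mathbb P_n\Delta^4)^{1/2}\mu_n(\phi^2)^{1/2}.\tag{11}
$$

*Step 1. Moment bounds.*

Let $\mathbf B=\mu_n(\Psi\Psi^T)-\mathbf I$, $\boldsymbol\xi=W(\Psi)$ and $h_0=\boldsymbol\xi^T\Psi$. With $|\cdot|_F$ denoting the Frobenius norm, we claim that
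$$
|\mathbf B|_F=o_P(1),\quad\|h_0\|=O_P(\epsilon_n),\quad|\mathbf B\boldsymbol\xi|=o_P(n^{-1/2}),\quad\mathbb P_nh_0^4=o_P(n^{-1}).\tag{12}
$$
Centring each summand, write $\mathbf B=n^{-1}\sum M_i$ and $\boldsymbol\xi=n^{-1}\sum V_i$. The pairs $(M_i,V_i)$ are independent with mean zero. For unit vectors $\mathbf a$,
$$
E|M_i|_F^2\le Cp^3,\qquad E|M_i\mathbf a|^2\le Cp^2,\qquad|V_i|\le Cp,\qquad EV_iV_i^T\le C\mathbf I.
$$
The first two claims follow.

For $i\ne j$ and $i'\ne j'$, the vectors $M_iV_j$ and $M_{i'}V_{j'}$ are uncorrelated unless $\{i,j\}=\{i',j'\}$. Hence $E|\sum_{i\ne j}M_iV_j|^2\le Cn^2p^3$. For the diagonal terms, $E|M_iV_i|^2\le Cp^5$, and the Cauchy–Schwarz inequality applied to $(M_i\mathbf a)^TV_i$ gives $|EM_iV_i|\le Cp^{3/2}$. Therefore
$$
E|\mathbf B\boldsymbol\xi|^2\le C(p^3/n^2+p^5/n^3)=o(n^{-1}).
$$

For the last claim, separate the term $j=i$ in $h_0(x_i)=n^{-1}\sum_j\Psi(x_i)^TV_j$. Conditioning on $x_i$ and expanding the fourth moment of the remaining sum gives
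$$
E\mathbb P_nh_0^4\le C\left(\frac1{n^2}+\frac{p^2}{n^3}+\frac{p^4}{n^4}\right)\int|\Psi|^4d\mu\le\frac{Cp^3}{n^2}=o(n^{-1}).
$$

*Step 2. Expansion of $\hat\ell$.*

Fix $\delta>0$. For $d\in\mathcal H$ with $\|d\|\le\delta n^{-1/2}$, put $\Delta=\ell_n-\ell+h_0+d$. By (8) and (12), $\mathbb P_nd^4=O_P(p^2/n^2)$ uniformly in $d$. Thus $\mathbb P_n\Delta^4=o_P(n^{-1})$ uniformly. Also,
$$
|W(d)-\mu_n(h_0d)|\le|\mathbf B\boldsymbol\xi|\,\|d\|.
$$
By (11), (12) and C5, uniformly on the sphere $\|d\|=\delta n^{-1/2}$,
$$
\tau\mathbb P_n\{(y-m_{\ell_n+h_0+d})d\}=-\delta^2/n+o_P(n^{-1}).
$$
The left side is a positive multiple of the outward derivative of the objective function. With probability tending to one, the objective is strictly concave and this derivative is negative on the whole sphere. The unique maximizer then lies inside the sphere. Since $\delta$ is arbitrary,
$$
\hat\ell=\ell_n+h_0+\hat d,\qquad\|\hat d\|=o_P(n^{-1/2}),\qquad\mathbb P_n(\hat\ell-\ell)^4=o_P(n^{-1}).\tag{13}
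$$

*Step 3. Expansion of $\hat c$.*

By (8), (12) and (13), $\sup_I|\hat\ell-\ell|=O_P(p\epsilon_n)=o_P(1)$. The Glivenko–Cantelli theorem then gives $\sup_I|\hat H-H|=o_P(1)$. By C2, $\hat\ell$ has a zero in any given neighbourhood of $c_0$ with probability tending to one. Hence $H(\hat c)\ge J_0-o_P(1)$, and C1 implies that $\hat c\to c_0$ in probability.

Consider the polynomial $\chi(x)=\{h_0(x)-h_0(c_0)\}/(x-c_0)$. By (10),
$$
nE\chi(x)^2\le C\,\frac{|\Psi(x)-\Psi(c_0)|^2}{(x-c_0)^2}.
$$
By (8), the right side is at most $C\min\{p^3,p(x-c_0)^{-2}\}$ on $U$ and at most $C\{|\Psi(x)|^2+p\}$ outside $U$. Integration gives $E\|\chi\|^2\le Cp^2/n$. Applying (8) again,
$$
\sup_U|\chi|=O_P\{(p^3/n)^{1/2}\}=o_P(1),\qquad\sup_U|\hat d|=o_P(\epsilon_n).
$$
Consequently, uniformly on $U$,
$$
\hat\ell(x)=\ell(x)+h_0(c_0)+o_P(1)(x-c_0)+o_P(\epsilon_n).\tag{14}
$$
Here $h_0(c_0)=W(Kk)=O_P(\epsilon_n)$ by (9) and (10). Taking $x=\hat c$ and using C2, we obtain
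$$
s(\hat c-c_0)=-W(Kk)+o_P(\epsilon_n).\tag{15}
$$

*Step 4. Expansion of $\hat J_E-\hat J$.*

Write
$$
\hat J_E-\hat J=\{\hat J_E-H_E(c_0)\}+\{\hat H(c_0)-\hat H(\hat c)\}+\{H_E(c_0)-\hat H(c_0)\}.
$$
By C2, $H(x)-H(c_0)\le-(x-c_0)^2/C$ near $c_0$. The maximal inequality for empirical processes indexed by intervals gives, for small $\delta$,
$$
E\sup_{|x-c_0|\le\delta}|(H_E-H)(x)-(H_E-H)(c_0)|\le C(\delta/n)^{1/2}.
$$
A maximizer of $H_E$ is consistent by C1. These two bounds then place it within $O_P(n^{-1/3})$ of $c_0$, by the rate theorem for M-estimators (van der Vaart and Wellner, 1996, Theorem 3.2.5). Using the maximal inequality once more, the first term is $O_P(n^{-2/3})$.

The interval between $c_0$ and $\hat c$ has length $O_P(\epsilon_n)$ and contains a fraction $O_P(\epsilon_n)$ of the sample. On it, $|m_{\hat\ell}-\lambda|\le|\hat\ell|=O_P(\epsilon_n)$ by (14). The second term is therefore $O_P(p/n)$. Since $p^3/n\to0$, both terms are $o_P\{(np)^{-1/2}\}$.

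For the third term, let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal H$, and put $\zeta=u-\Pi u$. The score equations imply
$$
H_E(c_0)-\hat H(c_0)=\tau\mathbb P_n\{(y-m_{\hat\ell})u\}=\tau\mathbb P_n\{(y-m_{\hat\ell})\zeta\}.
$$
Apply (11) with $\phi=\zeta$ and $\Delta=\hat\ell-\ell$. Since $\mu_n(\zeta^2)=O_P(D)$, the remainder and the term $\mu_n\{(\ell_n-\ell)\zeta\}$ are both $o_P\{(D/n)^{1/2}\}$, by (13) and C5. Orthogonality gives $E\mu_n(\Psi\zeta)=\mathbf0$, so $E|\mu_n(\Psi\zeta)|^2\le Cp^2D/n$. Hence
$$
|\mu_n\{(h_0+\hat d)\zeta\}|\le\|h_0+\hat d\|\,|\mu_n(\Psi\zeta)|=O_P(p\epsilon_n)(D/n)^{1/2}=o_P\{(D/n)^{1/2}\}.
$$
With (9), these bounds give
$$
\hat J_E-\hat J=W(\zeta)+o_P\{(np)^{-1/2}\}.\tag{16}
$$

*Step 5. The joint limit.*

The function $\zeta$ is orthogonal to both $1$ and $k$. By (4) and (10), the covariance matrix of
$$
\left(-\sqrt{\frac{n}{\tau K}}\,W(Kk),\ \sqrt{\frac{n}{\tau D}}\,W(\zeta)\right)\tag{17}
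$$
is $\mathrm{diag}(1-1/K,\,1)$, which tends to the identity.

By (8), $\sup_I|k|\le CpK^{-1/2}$. With $g$ from Lemma 1, we have $\zeta=(u-g)-\Pi(u-g)$. Thus (8) and (9) give
$$
\sup_I|\zeta|\le\tfrac12\sup_I|k|+Cp\|u-g\|\le CpK^{-1/2}\le CpD^{1/2}.
$$
The independent summands in (17) are therefore bounded by $Cp/\sqrt n\to0$. By the Lindeberg–Feller theorem, (17) converges to $(Z_1,Z_2)$. Part (a) follows from (9), (15) and (16). Multiplying the two coordinates and using $n/\tau=n_0n_1/n$ gives Part (b). ∎
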